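# Sharp Exponents for the Initial Separation and Communication Radius of Multiple Acceleration-Limited Fixed-Wing Aircraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far apart fixed-wing aircraft must start, and how far they must communicate, for a deterministic protocol to bring any number of them safely to well-separated loiter circles. The aircraft are planar, start with arbitrary admissible velocities, and have a fixed nondegenerate speed range and fixed limits on turn rate and acceleration. Let $r$ be the minimum turning radius and $d\ll r$ the safety distance. We construct a distributed protocol whose initial separation and communication radius are both $O(\sqrt{rd}\,\log^{7/2}(r/d))$. Only the logarithm can be removed from this separation. If the communication radius is smaller than $\sqrt{rd}$ by any fixed power of $r/d$, the required separation jumps to $r(d/r)^{1/3+o(1)}$, which also suffices with no communication. The lower bound uses the three-dimensional Kakeya theorem. The protocols assume exact states, a common clock and frame, delay-free messages and a known bound on the airspace. We make no claim about flight time or computational cost.

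## I. Introduction

Distributed conflict resolution with a safety proof usually reserves room for a full turn. The hybrid maneuvers of Tomlin, Pappas and Sastry [2] address small encounters. The roundabout policy of Pallottino et al. [3] handles many vehicles by giving each a disc that contains a turning circle. The turning barrier function of Squires et al. [4] uses a sensing range above $4r+d$, where $r$ is the minimum turning radius and $d$ the safety distance. The planner in [5] confines an infinite-horizon trajectory to a disc inside the communication range. The ranges in [3–5] are thus at least of order $r$.

Garg and Panagou [1] propose a five-mode protocol for $N$ aircraft with the much smaller communication radius
$$R_c=\tfrac12\delta_t(v_{max}-v_{min})+d+\epsilon ,$$
where $\delta_t$ is the duration of a speed change. They require an initial separation of only $R_c$, and stress that $R_c$ does not depend on $N$. This radius cannot guarantee safety, since a head-on pair already needs a distance of order $\sqrt{rd}$ (compare [4, Example 2]). Their question nevertheless remains: how far below the turning radius can one go when $N$ is arbitrary?

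We answer it, up to subpolynomial factors, for acceleration-limited aircraft and small $d/r$. We treat the initial separation $S$ and the radius $R_c$ as separate resources. In the model of Section II, the contributions are as follows.

1. The choice $S=R_c=O(\sqrt{rd}\log^{7/2}(r/d))$ suffices for safety and convergence, for every $N$. The same method deconflicts any flight plans that are cubic splines with some control margin and bounded traffic density (Theorem 2).
2. A polynomially shorter radius forces $S\ge r(d/r)^{1/3+o(1)}$ for every deterministic protocol, whatever labels, memory and messages it uses.
3. A communication-free protocol attains the exponent $1/3$, so the trade-off is determined at the level of exponents.

Several ingredients come from elsewhere. Refining random perturbations scale by scale goes back to Leighton, Maggs and Rao [6], and replacing randomness by control of conditional probabilities is as in Raghavan [7]. Non-colliding straight-line motions are studied by Benjamini, Shamov and Weiss [8], who also rule out a continuous universal velocity assignment. Lattices with nonvanishing determinant are familiar from space-time coding [9]. The only deep result we use is the Kakeya estimate of Wang and Zahl [10].

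Section II states the model and the main theorem. Sections III and IV define and analyze the modes, and Section V proves convergence. Section VI proves the lower bounds, and Section VII concludes.

## II. Modeling and Problem Statement

### A. System Description

Aircraft $i\in\{1,\dots,N\}$ has position $z_i\in\mathbb R^2$ and goal $g_i$, and obeys
$$\dot z_i=v_i(\cos\theta_i,\sin\theta_i),\qquad v_{min}\le v_i\le v_{max},\qquad |\dot\theta_i|\le\omega_{max},\qquad |\dot v_i|\le a_{max},\tag{1}$$
with $0<v_{min}<v_{max}$. Such trajectories are called *admissible*. Put $r=v_{min}/\omega_{max}$. As in [1], the loiter radius is $r_c=(v_{min}+v_{max})/(2\omega_{max})$.

The last constraint in (1) is added to the model of [1]. The cubic speed change used there has peak acceleration $3(v_{max}-v_{min})/(2\delta_t)$, so fixing $a_{max}$ corresponds to fixing $\delta_t>0$.

**Assumption 1.** $\|g_i-g_j\|>2r_c$ for $i\ne j$.

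**Assumption 2.** $\|z_i(0)-z_j(0)\|>S$ for $i\neq j$. Initial headings and admissible speeds are arbitrary. All starts and goals lie within distance $D$ of the origin.

### B. Problem Statement

A *protocol* is a deterministic rule for each aircraft. The aircraft knows the parameters, including $N$ and $D$, its label, its goal, its own exact state in a common frame, and the time. It can exchange messages without delay with aircraft at distance at most $R_c$. It has no other information about the fleet.

The pair $(S,R_c)$ is *achievable* if, for every $N$ and $D$, some protocol guarantees the following under Assumptions 1 and 2.

- **Safety:** $\|z_i(t)-z_j(t)\|\ge d$ for all $t\geq0$ and $i\ne j$.
- **Convergence:** from some finite time on, each aircraft $i$ flies on the circle of radius $r_c$ about $g_i$.

Increasing $S$ or $R_c$ preserves achievability.

### C. Parameter Bounds

**Theorem 1.** *Fix the ratios $v_{min}/v_{max}$ and $a_{max}/(v_{min}\omega_{max})$. There is a constant $C$ such that, for every $\varepsilon>0$ and all sufficiently small $d/r$:*

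*(a) The pair $S=R_c=C\sqrt{rd}\,\log^{7/2}(r/d)$ is achievable.*

*(b) The pair $S=Cr^{2/3}d^{1/3}$, $R_c=0$ is achievable.*

*(c) No pair with $S\le r(d/r)^{1/3+\varepsilon}$ and $R_c\le r(d/r)^{1/2+\varepsilon}$ is achievable.*

*(d) No pair with $S<\sqrt{rd}$ is achievable.*

*In (c) and (d), even safety alone cannot be guaranteed.*

Write $S=r(d/r)^\alpha$ and $R_c=r(d/r)^\beta$. As $d/r\to0$, the critical value of $\alpha$ is $1/2$ for every $\beta<1/2$, and $1/3$ for every $\beta>1/2$.

**Remark 1.** Under the coupling $S=R_c$ of [1], parts (a) and (d) determine the best radius up to the logarithmic factor. Part (d) is the familiar head-on bound. Only part (c) needs the acceleration limit.

### D. Notations

Choose units in which $v_{max}=1$ and $\min(a_{max},v_{min}\omega_{max})=1$. Then $r$ is a constant. Put $\Delta=1-v_{min}$. Since $\|\ddot z\|^2=\dot v^2+v^2\dot\theta^2$, we have two facts.

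- A curve with Lipschitz velocity, speed in $[v_{min},1]$ and $\|\ddot z\|\le1$ is admissible.
- Every admissible curve has $\|\ddot z\|\le A:=(a_{max}^2+\omega_{max}^2)^{1/2}$.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the two ratios and, where it appears, on the constant $K$ below. We write $B$ for the closed unit disc and $p\wedge u=p_1u_2-p_2u_1$. A *cubic* is a polynomial of degree at most three.

### E. Design Overview

| Mode | Purpose | Communication |
|---|---|---|
| Merge | Plan a route onto a line from a fixed lattice | None |
| Spread | Perturb the plan so that each aircraft meets few threats | Local |
| Dodge | Avoid the remaining threats | Local |
| Transfer | Move from the line to the goal circle | None |
| Loiter | Circle the goal | None |

The protocol for (b) uses Merge, Transfer and Loiter. The protocol for (a) superimposes Spread and Dodge on Merge.

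## III. Modes of the Hybrid System

### A. Merge

Fix $0<T\le\Delta/2$. Identify $(p,u)\in\mathbb R^4$ with the *line* $t\mapsto p+(t-T)u$. Let $\Lambda_T$ be the lattice of lines
$$p=\frac{T^2}{80}\big(n_1+n_2\sqrt3,\ n_3+n_4\sqrt3\big),\qquad u=\frac{T}{80}\big(-n_3+n_4\sqrt3,\ n_1-n_2\sqrt3\big),\qquad n\in\mathbb Z^4.\tag{2}$$
Each aircraft is assigned a coset of $\Lambda_T$.

An aircraft with initial position $z_0$ and velocity $u_0$ first forms the reference curve
$$\chi(t)=z_0+tu_0\pm\frac{t^2}{4}\frac{u_0}{\|u_0\|},$$
with the plus sign exactly when $\|u_0\|\le(1+v_{min})/2$. Rounding the four coefficients in (2) gives a line $(p,u)$ of its coset with
$$\|p-\chi(T)\|\le T^2/40,\qquad \|u-\dot\chi(T)\|\le T/40,$$
because $(1+\sqrt3)/\sqrt2<2$.

Let $e$ be the cubic with $e(0)=\dot e(0)=0$, $e(T)=p-\chi(T)$ and $\dot e(T)=u-\dot\chi(T)$. The aircraft's *plan* $\bar z$ equals $\chi+e$ on $[0,T]$ and follows the line afterwards.

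### B. Spread

For Spread and Dodge, let $S=R_c$ be small and let $T=\Delta/2$. These modes accept any plans $\bar z_i$ with the following two properties.

**(P1)** Each plan is $C^1$, starts from the aircraft's initial state, is cubic on each interval $[nT,(n+1)T]$, and satisfies
$$\|\ddot{\bar z}_i\|\le\tfrac34,\qquad v_{min}+\tfrac14\min(t,T)\le\|\dot{\bar z}_i(t)\|\le1-\tfrac14\min(t,T).\tag{3}$$

**(P2)** At every time, every disc of radius 1 contains at most $K/S^2$ planned positions.

Choose the integer $J$ so that $\tau=2^{-J}T$ lies in $(S/10,S/5]$. For $0\le j\le J$ put
$$\tau_j=2^j\tau,\qquad w_j=\eta\tau_j^2,\qquad \eta=\frac1{48(J+1)}.$$
Let $b(s)=1-3s^2+2|s|^3$ on $[-1,1]$ and $b=0$ elsewhere. Then $b(s)+b(s-1)=1$ on $[0,1]$. With $b_{jk}(t)=b(t/\tau_j-k)$, aircraft $i$ flies
$$z_i(t)=\bar z_i(t)+\sum_{j=0}^Jw_j\sum_{k\ge1}\xi_{ijk}\,b_{jk}(t),\qquad \xi_{ijk}\in B.\tag{4}$$
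Its *coarse path* $y_i$ is (4) without the terms $j=0$. Both curves are cubic on each *slot* $I_n=[n\tau,(n+1)\tau]$.

Spread fixes the coefficients with $j\ge1$. Decision $(j,k)$ is taken at time $\max(0,(k-1)\tau_j-\tau)$, and simultaneous decisions are taken in order of decreasing $j$. The decision *affects* the slots contained in the support of $b_{jk}$.

Aircraft cannot know whom they will meet, so Spread guards against a fine net of possible encounters. A *test* consists of a slot $I_n$ and a cubic
$$P(t)=\sum_{l=0}^3c_l(t/\tau-n)^l,\qquad c_l\in\tfrac{w_0}4\mathbb Z^2,\qquad \|c_1\|,\|c_2\|,\|c_3\|\le2\tau .$$
Aircraft $i$ *hits* the test if $\|y_i(t)-P(t)\|\le4w_0$ for some $t\in I_n$. Let $p_i$ be the probability of a hit when the undecided coefficients are independent and uniform in $B$. This number depends only on the test and on data held by aircraft $i$.

Partition the plane into square *cells* of side $\tau$.

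**Spread rule.** At a decision taken at time $t_0$, the aircraft in each cell choose their coefficients so that
$$\sum_{i\in\text{cell}}p_i^{\rm new}\le\Big(1+\frac1J\Big)\sum_{i\in\text{cell}}p_i^{\rm old}+C_1J^2\frac{\tau^2}{h^2},\qquad h=(n+1)\tau-t_0,\tag{5}$$
for every test on every affected slot $I_n$.

Lemma 5 provides a constant $C_1$ for which this is possible. The aircraft in a cell are mutually in range, so the one with the smallest label can select a solution by a fixed rule and announce it.

### C. Dodge

Dodge fixes $\xi_{i0k}$ at time $(k-1)\tau$, after the Spread decisions of that instant. By then all coarse paths are fixed on $I_{k-1}\cup I_k$.

Call aircraft $l\ne i$ a *threat* to $i$ in a slot if $\|y_i-y_l\|\le3w_0$ somewhere in that slot. Lemma 5 bounds the number of threats by a quantity $M=CJ^3\ge1$. Put $\sigma=1/(200M)$ and
$$z_i^k=y_i+w_0\sum_{1\le k'\le k}\xi_{i0k'}b_{0k'} .$$

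**Dodge rule.** Choose the coefficients $\xi_{i0k}$ so that, for all $i\ne l$,
$$\|z_i^k(t)-z_l^k(t)\|\ge\sigma w_0\,b_{0k}(t)\qquad\text{on }I_{k-1}\cup I_k.\tag{6}$$

## IV. Analysis of Individual Control Laws

### A. Safety of Merge

**Lemma 1.** *Every Merge plan satisfies (3). For an integer $m\ge1$, two distinct lines of $\frac1m\Lambda_T$ with speeds at most 1 have different velocities and are always at least $T^3/(12800m^2)$ apart.*

*Proof.* With $s=t/T$,
$$\ddot e=(6-12s)\,e(T)/T^2+(6s-2)\,\dot e(T)/T .$$
Hence $\|\ddot e\|\le\frac6{40}+\frac4{40}=\frac14$ and $\|\dot e(t)\|\le t/4$. The reference curve has acceleration $\frac12$. Since $T\le\Delta/2$, its speed at time $t\le T$ is at least $t/2$ away from both speed limits. This gives (3).

For a point of $\Lambda_T$,
$$p\wedge u=\frac{T^3}{6400}\big(n_1^2+n_3^2-3n_2^2-3n_4^2\big).$$
A sum of two squares is divisible by 3 only if both terms are. So if the bracket vanishes, 3 divides $n_1,n_3$ and then $n_2,n_4$, and descent gives $n=0$.

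The difference $(p,u)$ of two distinct lines of $\frac1m\Lambda_T$ therefore has $|p\wedge u|\ge T^3/(6400m^2)$. In particular $u\ne0$. Finally,
$$|p\wedge u|=|(p+(t-T)u)\wedge u|\le2\|p+(t-T)u\|. \qquad ∎$$

### B. Input Bounds

**Lemma 2.** *Under (P1), every choice of coefficients in (4) gives an admissible trajectory with the correct initial state and with $\|z_i-\bar z_i\|\le\eta$.*

*Proof.* Between consecutive multiples of $\tau_j$, the level-$j$ term has the form $w_j[\xi+(\xi'-\xi)(3s^2-2s^3)]$, with $\xi,\xi'\in B$ and $s\in[0,1]$. Its size, velocity and acceleration are at most $w_j$, $3\eta\tau_j$ and $12\eta$.

The total perturbation is $C^1$ and starts with zero value and velocity. Its size is at most $\eta$, its acceleration is at most $\frac14$, and its velocity is at most $\min(t/4,6\eta T)\le\frac14\min(t,T)$. Now use (3). ∎

### C. Number of Threats under Spread

The next lemma, proved in the Appendix, applies to encounters at every angle.

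**Lemma 3.** *Let $Q$ be a planar cubic, and let $q$ be a real cubic that is positive on an interval $I$. If $\xi$ is uniform in $B$ and $\rho>0$, then*
$$\Pr\big[\|Q(t)+q(t)\xi\|\le\rho\, q(t)\text{ for some }t\in I\big]\le70\rho .$$

**Lemma 4.** *Fix a test on $I_n$ and a time $t_0\le n\tau$, and put $h=(n+1)\tau-t_0$. Before or after any decision at time $t_0$, whatever values have been chosen:*

*(i) $p_i\le C\tau^2/\min(h,T)^2$;*

*(ii) $p_i=0$ unless $\|z_i(t_0)-c_0\|\le12h$.*

*Proof.* (i) We may assume $h\ge16\tau$. Take the largest $j\le J$ with $\tau_j\le h/8$. Then $j\ge1$ and $\tau_j\ge\min(h/16,T)$.

The slot $I_n$ lies within $\tau_j/2$ of some multiple $k\tau_j$, so $b_{jk}\ge\frac12$ on it. Moreover,
$$(k-1)\tau_j-\tau\ge t_0+h-2\tau_j>t_0 ,$$
so $k\geq2$ and $\xi_{ijk}$ is undecided. Condition on all other coefficients. A hit then implies
$$\|Q(t)+b_{jk}(t)\xi_{ijk}\|\le(8w_0/w_j)\,b_{jk}(t)$$
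for a fixed cubic $Q$ and some $t\in I_n$. Apply Lemma 3 and $w_0/w_j=\tau^2/\tau_j^2$.

(ii) Every completion of $y_i$ has speed at most 1 and is within $w_0$ of $z_i(t_0)$ at time $t_0$. Also $\|P-c_0\|\le6\tau$ on $I_n$. So a hit forces $\|z_i(t_0)-c_0\|\le h+6\tau+5w_0\le12h$. ∎

For $h=O(T)$, these two estimates balance. Only $O(h^2/\tau^2)$ cells can reach a test, and each aircraft hits it with probability $O(\tau^2/h^2)$. This is why distant cells need not coordinate.

**Lemma 5.** *Assume (P1), (P2) and Assumption 2. For a suitable $C_1$, the Spread rule can always be met. Under this rule each aircraft has at most $M=CJ^3$ threats in each slot.*

*Proof. Existence.* Fix a decision and a cell, and draw the new coefficients independently and uniformly. An affected slot has $\tau\le h\le3T$. For a test on it, the variables $p_i^{\rm new}$ are independent and have means $p_i^{\rm old}$. By Lemma 4(i) they lie in $[0,\mu]$, with $\mu=C\tau^2/h^2$.

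For $\lambda,s\in[0,1]$ we have $e^{\lambda s}\le1+\lambda(1+\lambda)s$. Markov's inequality applied to $\exp(\lambda\sum p_i^{\rm new}/\mu)$ therefore gives
$$\Pr\Big[\sum p_i^{\rm new}>(1+\lambda)\sum p_i^{\rm old}+x\mu/\lambda\Big]\le e^{-x}.$$

By Lemma 4(ii), both sums vanish unless $c_0$ is within $36T$ of the cell. Since $1/w_0=48(J+1)4^J/T^2$, the number of remaining tests is at most $2^{J+1}(C/w_0)^8<e^{C_2J}$ for a constant $C_2$. Take $\lambda=1/J$ and $x=C_2J$. By the union bound, some choice satisfies all the inequalities (5).

*Number of hits.* Fix a test and put $\Phi=\sum_{i=1}^Np_i$. Before any decision we have $h=(n+1)\tau$, and there are two cases.

- If $h\le T$, Lemma 4(ii) and Assumption 2 leave at most $Ch^2/\tau^2$ nonzero terms.
- If $h>T$, a nonzero term requires $\|\bar z_i(n\tau)-c_0\|\le\eta+7\tau+4w_0\le1$. By (P2) there are at most $K/\tau^2$ such terms.

In both cases Lemma 4(i) gives $\Phi\le C$ initially.

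Only Spread decisions that affect the slot change $\Phi$, and there are at most $2J$ of them. At each one, at most $Ch^2/\tau^2$ cells contribute, by Lemma 4(ii). Summing (5) over those cells gives
$$\Phi^{\rm new}\le(1+1/J)\Phi^{\rm old}+CJ^2 .$$
The final value of $\Phi$ is thus at most $CJ^3$. This value is the number of aircraft that hit the test.

*Threats.* Expand $y_i$ on $I_n$ in powers of $t/\tau-n$. Its speed and acceleration are at most 1, so its nonconstant coefficients have norm at most $\tau$. Rounding the coefficients gives a test $P$ with $\|P-y_i\|\le w_0$ on $I_n$. Every threat to $i$ hits this test. ∎

### D. Safety of Dodge

**Lemma 6.** *Under the hypotheses of Lemma 5, the Dodge rule can be met with a bounded number of message rounds at range $R_c$. All pairwise distances are then at least $\sigma^2w_0/4$.*

*Proof.* Since $\|z_i^k-y_i\|\le w_0$, condition (6) is automatic in any slot in which $l$ is not a threat to $i$. A threat in $I_{k-1}$ or $I_k$ is within $4\tau+5w_0\le5\tau\le R_c$ of aircraft $i$ at the decision time. So one exchange of paths identifies all threats.

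Divide the cells into 49 classes by their two indices modulo 7, and process the classes in turn. Distinct cells of one class are at least $6\tau$ apart, so no threats occur between them. In each cell, one aircraft collects the members' data and chooses their coefficients one after another. The members then announce the results.

When $\xi_{i0k}$ is chosen, it must satisfy (6) against the threats whose coefficients are already fixed. Apply Lemma 3 on the interior of a slot, with $Q=(z_i^{k-1}-z_l^k)/w_0$ and $q=b_{0k}$. Each threat in each of the two slots excludes at most a fraction $70\sigma$ of $B$. Since $140M\sigma<1$, a choice remains. Continuity gives (6) at the slot endpoints.

On $I_0$, distances exceed $S-2\tau\ge3\tau$. Now let $t\in I_k$ with $k\ge1$, and put $s=b_{0,k+1}(t)=1-b_{0k}(t)$. Here $z_i=z_i^{k+1}$ and $\|z_i^{k+1}-z_i^k\|\le w_0s$. Using (6) for $k+1$ and for $k$ gives
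$$\|z_i(t)-z_l(t)\|\ge w_0\max\{\sigma s,\ \sigma(1-s)-2s\}.$$
If $s\ge\sigma/4$, the first entry is at least $\sigma^2/4$. Otherwise the second is at least $\sigma/4$. ∎

**Theorem 2.** *For each $K$ there is $C_K$ such that the following holds for all sufficiently small $d$, with $S=R_c=C_K\sqrt d\log^{7/2}(1/d)$. Suppose that Assumption 2 holds and that the plans, each initially known only to its owner, satisfy (P1) and (P2). Then Spread and Dodge give safe, admissible trajectories that stay within $O(1/\log(1/d))$ of the plans for all time, for every $N$.*

*Proof.* We have $c\log(1/d)\le J\le\log_2(1/d)$ for small $d$. Hence
$$\sigma^2w_0/4\ge c\,\tau^2/J^7\ge c\,C_K^2\,d ,$$
where $c$ does not depend on $C_K$. Take $C_K$ large and apply Lemmas 2, 5 and 6. ∎

## V. Switching Logic and Convergence to Goal

### A. Transfer and Loiter

Call Merge with $T_*=24d^{1/3}$ and the coset $\Lambda_{T_*}$ itself the *silent merge*. It is safe whenever the starts are more than $3T_*$ apart. Indeed, distances exceed $T_*\ge d$ up to time $T_*$, so the aircraft reach distinct lines. By Lemma 1, these lines stay at least $T_*^3/12800\ge d$ apart.

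**Lemma 7.** *Let $\mathcal L$ be a commonly known finite set of lines with admissible speeds and distinct velocities. Suppose that, from a commonly known time on, the aircraft fly safely on distinct lines of $\mathcal L$. Under Assumption 1 and for small $d$, they can reach their loiter circles safely without communication.*

*Proof.* Put $\bar v=r_c\omega_{max}$. Let $\zeta_i$ be the silent merge from position $g_i+(r_c,0)$ with velocity $(0,-\bar v)$. Since $2r_c>3T_*$, the curves $\zeta_i$ are mutually safe. They end on distinct lines of the known finite set
$$\mathcal L'=\{(p,u)\in\Lambda_{T_*}:\ \|p\|\le D+r_c+1,\ v_{min}\le\|u\|\le1\}.$$
We arrange for all aircraft to fly these curves backwards simultaneously.

*Stations.* Call *stations* the positions of the lines of $\mathcal L$ at a time $t_1$ and those of the lines of $\mathcal L'$ at time $t_2=2t_1/v_{min}$. After division by $t_1$, the stations converge as $t_1\to\infty$. The limits are distinct, since velocities within each family are distinct and the two families have limits of norm at most 1 and at least 2, respectively.

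Choose a direction "north" for which the limits have distinct east coordinates. Then fix $t_1$ so large that the east coordinates of any two stations differ by more than 10.

Through each station draw the counterclockwise unit circle tangent to the velocity of its line, using the reversed velocity for $\mathcal L'$. Such circles can be flown at every admissible constant speed. At time $t_1$, each aircraft starts to circle at its station.

*Transfer.* Give each line of $\mathcal L$ its own time window. During its window, an aircraft does the following.

1. It leaves its circle heading north, and adjusts its speed to that of its line in $\mathcal L'$.
2. Once it is at least 10 north of every station, it flies a semicircle onto the southbound tangent of its target circle. The radius is at least 3.
3. It flies south and joins the target circle.

It stays at distance at least 6 from the circles of all other stations, and no other aircraft uses its two circles.

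Moving the semicircle north by up to $\pi$ produces any desired phase on the target circle. There are finitely many stations, so a sufficient window length is known in advance. Hence all aircraft can pass their target stations at a common time $t_3$ after the last window.

*Loiter.* Aircraft $i$ now flies $\zeta_i(t_3+t_2-t)$. Time reversal preserves admissibility and safety. At time $t_3+t_2$ it is at $g_i+(r_c,0)$ with velocity $(0,\bar v)$, and it turns left at rate $\omega_{max}$ forever. All aircraft loiter in phase, so $z_i-z_j=g_i-g_j$. ∎

### B. Proof of Theorem 1(b)

Take $S=3T_*$ and fly the silent merge. The lines reached have $\|p\|\le D+1$ and admissible speeds, so they belong to a known finite set. Apply Lemma 7. ∎

### C. Proof of Theorem 1(a)

*Plans.* Put $T=\Delta/2$ and $m=\lceil\sqrt{1+4/S}\,\rceil$. Partition the plane into squares of side $S/2$, each of which contains at most one start. Classify the squares by their two indices modulo $m^2$. Match these $m^4$ classes with the $m^4$ cosets of $\Lambda_T$ in $\frac1m\Lambda_T$. Each aircraft forms its Merge plan using the coset of its starting square.

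Two aircraft with the same coset start at least $(m^2-1)S/2\ge2>2T$ apart. So all plans end on distinct lines. These belong to the finite set $\mathcal L$ of lines of $\frac1m\Lambda_T$ with $\|p\|\le D+1$ and admissible speed.

Lemma 1 gives (P1). For $t\le T$, planned positions in a unit disc started in a disc of radius 2, so there are at most $C/S^2$ of them. For $t\ge T$, Lemma 1 makes the plans $cS$-separated, which gives the same bound. Thus (P2) holds with $K$ independent of $S$, and Theorem 2 applies.

*Leaving Spread and Dodge.* Since velocities in $\mathcal L$ are distinct, there is a known time $t_e\ge T$ after which its lines are more than 3 apart. Run Spread and Dodge until $t_e$, but omit from the flown trajectory every term of (4) whose support begins at or after $t_e$.

The trajectories are unchanged up to $t_e$. Afterwards they are safe because each is within $\eta<1$ of its line. From time $t_e+2T$ the aircraft are on their lines, and Lemma 7 completes the proof. ∎

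Both protocols switch finitely many times, so neither has Zeno behavior.

## VI. Lower Bounds and Examples

### A. A Head-On Pair: Proof of Theorem 1(d)

Admissible paths have curvature at most $1/r$. After an aircraft has advanced $x<r$ along its initial heading, its change of heading $\theta$ satisfies $|\sin\theta|\le x/r$. Its lateral displacement is therefore at most
$$f(x)=r-\sqrt{r^2-x^2}\le x^2/r .$$

Start two aircraft head-on at a distance $s$ with $S<s<\sqrt{rd}$. At some time their advances satisfy $x_1+x_2=s$. Their distance is then at most $f(x_1)+f(x_2)\le s^2/r<d$. ∎

**Example 1.** The simulations in [1] use speeds in $[1.2,1.8]$, $\omega_{max}=0.5$, $d=0.41$ and $R_c=1.64$. A head-on pair at distance $1.65$ satisfies the initial separation assumed there. Since $x_i(t)\ge2.4\sin(t/2)$, the pair is abeam by $t=0.705$, and then $x_i\le1.27$. By convexity of $f$, the distance at that time is at most $f(1.27)+f(0.38)<0.40<d$. So no controller is safe for these parameters, even with unlimited acceleration.

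**Example 2.** The conflicts resolved in Theorem 1(a) cannot be kept pairwise. Let $S=R_c$ be small and put $t=\sqrt{R_c/A}$. The annulus $v_{min}t\le\|z\|\le t$ holds at least $c/R_c$ starts that are more than $S$ apart. Give the aircraft at $z$ the velocity $-z/t$. At time $t$, all of them are within $At^2/2=R_c/2$ of the origin. Under any protocol, at least $c\,r/R_c$ aircraft are then mutual neighbors.

### B. The Kakeya Estimate

**Theorem 3** (Wang and Zahl [10, Theorem 1.2], special case). *For every $\varepsilon>0$ and all sufficiently small $\delta$, the following holds. Take any family of $\delta$-neighborhoods of unit segments that are contained in the unit ball of $\mathbb R^3$ and have $\delta$-separated directions. Then the volume of their union is at least $\delta^\varepsilon$ times the sum of their volumes.*

We use it in the following form. Let $a_l,q_l\in2B$ for $1\le l\le n$, with the $q_l$ pairwise at least $\delta$ apart. Then
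$$\operatorname{vol}\bigcup_l\{(y,s):0\le s\le1,\ \|y-a_l-sq_l\|\le\delta\}\ge c\,\delta^{\varepsilon}n\delta^2.\tag{7}$$
Indeed, each set contains the $c\delta$-neighborhood of a segment of length $\frac12$, and the directions are $c\delta$-separated. After dilation by 2, a constant fraction of these neighborhoods lie in one unit ball.

### C. A Short Radius: Proof of Theorem 1(c)

The idea is that the trajectories a given label might fly occupy nearly a constant fraction of a small space-time region. With enough labels, two of these sets must meet.

We may assume $\varepsilon\le1/10$. Put
$$\kappa=d^{\varepsilon/2},\qquad t_m=\Big(\frac{\kappa d}{6A^2}\Big)^{1/3},\qquad w=At_m^2,\qquad \delta=\frac{At_m}{\kappa},\qquad L=\frac w\kappa=\delta t_m .$$
Then $\delta w=d/6$, $\delta\ge cd^{1/3}$, and $\delta/\kappa\to0$ as $d\to0$.

Take $N=\lfloor\Delta/(3\kappa)\rfloor-1$. Fix goals satisfying Assumption 1, a sufficiently large $D$, and any protocol. Until another aircraft comes within $R_c$, the motion of aircraft $j$ is determined by its own initial state. Call this motion on $[0,2t_m]$, obtained with all other aircraft far away, its *isolated trajectory*.

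*Step 1: initial states.* Put $u_j=(v_{min}+3j\kappa,0)$ for $1\le j\le N$. The discs $u_j+\kappa B$ consist of admissible velocities. Velocities from different discs differ by at least $\kappa$ in the first coordinate.

Choose a $3\delta\kappa$-separated set $U_j\subset u_j+\kappa B$ with $|U_j|\ge c\delta^{-2}$. Choose also a $10w$-separated set $G\subset LB$ with $|G|\ge c\kappa^{-2}$.

For $p\in G$ and $u\in U_j$, let $\gamma$ be the isolated trajectory of aircraft $j$ from position $p-t_mu$ with velocity $u$. The acceleration bound gives
$$\|\gamma(t_m)-p\|\le w/2,\qquad \|\dot\gamma(t_m)-u\|\le\delta\kappa.\tag{8}$$
Associate with $\gamma$ the space-time tube
$$\{(x,t_m+s):\ 0\le s\le L,\ \|x-\gamma(t_m)-s\dot\gamma(t_m)\|\le\delta w\}.$$
Let $E_j$ be the union of all tubes with label $j$.

*Step 2: two labels overlap.* Fix $j$ and $p$, and apply the affine map
$$(x,t_m+s)\mapsto\big((x-p-su_j)/w,\ s/L\big).$$
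By (8), the images of the tubes have the form in (7). Their slopes $(\dot\gamma(t_m)-u_j)/\kappa$ lie in $2B$ and are $\delta$-separated. So the original tubes have a union of volume at least $c\delta^\varepsilon w^2L$.

This union lies in $\{\|x-p-su_j\|\le3w\}$, and these regions are disjoint for distinct $p\in G$. Hence
$$\operatorname{vol}E_j\ge c\,\kappa^{-2}\delta^\varepsilon w^2L=c\,\delta^\varepsilon L^3 .$$

All the $E_j$ lie in the cylinder $5LB\times[t_m,t_m+L]$, of volume $25\pi L^3$. Since $N\delta^\varepsilon\ge cd^{-\varepsilon/6}\to\infty$, two of them intersect.

On $[t_m,t_m+L]$, each trajectory is within $AL^2/2\le\delta w/2$ of the axis of its tube. We obtain isolated trajectories $\gamma,\gamma'$ of different labels and a time $t^*\le2t_m$ with
$$\|\gamma(t^*)-\gamma'(t^*)\|\le3\delta w=d/2 .$$

*Step 3: communication comes too late.* Put $\bar R=r(d/r)^{1/2+\varepsilon}\ge\max(R_c,d)$. The two starts are at distance at least
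$$\kappa t_m-2L\ge\kappa t_m/2=c\,d^{1/3+2\varepsilon/3},$$
which exceeds both $S$ and $\bar R$. Start these two aircraft there, and place the others far away.

The two aircraft follow $\gamma$ and $\gamma'$ at least until the first time $t_c\le t^*$ at which those curves are within $\bar R$. On $[0,2t_m]$, the first coordinate of $\dot\gamma-\dot\gamma'$ has constant sign and size at least $\kappa-4At_m\ge\kappa/2$. Therefore $t^*-t_c\le4\bar R/\kappa$.

By time $t^*$, each aircraft can depart from its isolated trajectory by at most $A(t^*-t_c)^2$. Their distance at $t^*$ is thus at most
$$\frac d2+\frac{32A\bar R^2}{\kappa^2}=\frac d2+O(d^{1+\varepsilon})<d .$$
The protocol is unsafe. ∎

## VII. Conclusions and Future Work

For the aircraft (1) and small $d/r$, a communication radius independent of $N$ and far below the turning radius exists, as [1] sought. When it equals the initial separation, its optimal size is $\sqrt{rd}$ up to a logarithmic factor. A polynomially shorter radius gives the same separation exponent as no communication at all.

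We do not know whether the logarithm in Theorem 1(a) or the $\varepsilon$ in Theorem 1(c) can be removed. The constants are large and the Transfer mode is slow, so the protocols establish thresholds and are not practical designs. The lower bound uses a range of initial speeds, and the protocols use speed changes and exact states. The corresponding trade-offs for constant-speed aircraft, or under wind and sensor noise, are not settled here.

## Appendix: Proof of Lemma 3

We may assume $\rho\le1$. The event says that $\xi$ is within $\rho$ of the curve $-Q/q$, and only the part of this curve inside $[-2,2]^2$ matters.

Each coordinate of $Q/q$ is constant or has at most five critical points. So $I$ splits into at most eleven intervals on which both coordinates are monotone. On each of them, the part of the curve inside the square is a single arc of length at most 8. The $\rho$-neighborhood of such an arc has area at most $16\rho+\pi\rho^2$. The probability is therefore at most $11(16\rho+\pi\rho^2)/\pi\le70\rho$. ∎
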